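# The Limits of Acceleration in LMO-Based Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank–Wolfe, Lion and Muon are built on a linear minimization oracle (LMO), and the basic guarantees for LMO updates hold for every convex LMO set. On the Euclidean ball, acceleration improves these guarantees. We ask whether second-order smoothness permits acceleration on every LMO set, and show that it does not. There are LMO sets of dimension polynomial in $T$ on which no first-order method with $T$ queries beats the plain LMO update by more than a constant factor. This holds for convex quadratics, and for randomized methods that know the set. Consequently, the $\mathcal O(\varepsilon^{-2})$ complexity of finding stationary points is optimal over general LMO sets under any amount of higher-order smoothness. We also determine when acceleration becomes possible. Over LMO sets in $\mathbb R^d$, the worst-case deterministic minimax rate for convex quadratics is $\min\{1/T,\ d/T^3\}$, up to a factor $\log d$, whenever $d\ge 2T+2$. The upper bound comes from an affine-invariant method that also accelerates convex objectives with Lipschitz Hessian once $T\gg\sqrt d$.

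## 1 Introduction

Lion (Chen et al., 2023), Muon (Jordan et al., 2024) and the Frank–Wolfe method all choose a step by minimizing a linear function over a convex set $\mathcal C$. The set is meant to match the geometry of the loss, and the basic analysis applies whichever set is chosen.

Jang and Lee (2026) showed that a Lipschitz Hessian improves the stochastic complexity of such methods from $\mathcal O(\varepsilon^{-4})$ to $\mathcal O(\varepsilon^{-3.5})$ for every LMO set. That gain comes from better averaging of noise. With exact gradients their complexity is $\mathcal O(\varepsilon^{-2})$, as for the plain update. On the Euclidean ball, momentum does better: it gives $\tilde{\mathcal O}(\varepsilon^{-7/4})$ (Carmon et al., 2017), and on convex problems it improves the rate from $1/T$ to $1/T^2$.

For smooth convex functions on the cube, the rate $1/T$ is nearly optimal (Guzmán and Nemirovski, 2015). However, the Hessians of those hard functions vary faster as $T$ grows. This leaves a first question: *does second-order smoothness permit acceleration on every LMO set?*

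Dimension must enter the answer, since $d+1$ gradients determine a quadratic on $\mathbb R^d$. This gives a second question: *how many queries are needed before acceleration is possible on every set?*

Our contributions are the following.

**No acceleration for general LMO sets.** We construct sets of polynomial dimension on which the plain LMO update is optimal, even for convex quadratics and randomized methods. Only gradient queries are charged, and access to the set is unrestricted. For deterministic methods, we also give an explicit hard set whose LMO runs in polynomial time.

**Acceleration on every set after $\sqrt d$ queries.** We give a gradient-only method whose error on convex problems is $\mathcal O\big(Ld/T^3+(\sqrt{L\rho d}+\rho)/T^2\big)$. The smoothness constants $L$ and $\rho$ are measured in the geometry of $\mathcal C$.

**Matching rates.** For deterministic methods on convex quadratics, the upper and lower bounds agree up to a factor $\log d$. This holds both for the objective gap and for stationarity.

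Table 1 compares these results with earlier ones.

**Table 1.** Worst-case error over LMO sets in $\mathbb R^d$ after $T$ queries, where $d\ge2T+2$. The last row concerns stationarity, and the other rows concern the objective gap.

| Objective | Methods | Error | Reference |
|---|---|---|---|
| Smooth convex | deterministic | $\tilde\Theta(L/T)$ | Jaggi (2013); Guzmán and Nemirovski (2015) |
| Convex quadratic | deterministic | $\Omega(L/T^2)$ | Nemirovski (1992) |
| Convex quadratic | deterministic | $\tilde\Theta(L\min\{1/T,\ d/T^3\})$ | **this work** |
| Convex quadratic | randomized, $d\gtrsim T^8$ | $\Theta(L/T)$ | **this work** |
| Convex, Lipschitz Hessian | deterministic | $\mathcal O\big(Ld/T^3+(\sqrt{L\rho d}+\rho)/T^2\big)$ | **this work** |
| Nonconvex, Lipschitz Hessian | randomized, $d\gtrsim T^8$ | $\Theta(\sqrt{L\Delta/T})$ | **this work** |

## 2 Problem Setting and Preliminaries

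An *LMO set* is a compact convex set $\mathcal C\subset\mathbb R^d$ that contains the origin and spans $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $P_E$ for the orthogonal projector onto a subspace $E$. Let $\|\cdot\|_{\mathcal C}$ be the norm with unit ball $\operatorname{conv}(\mathcal C\cup-\mathcal C)$. For a symmetric matrix $H$, put
$$\|H\|_{\mathcal C}:=\max_{u,v\in\mathcal C}|\langle u,Hv\rangle|.$$
When $H\succeq0$, the maximum is attained with $u=v$.

The objective $F:\mathbb R^d\to\mathbb R$ is twice continuously differentiable. We use two assumptions.

**Assumption 1 (Smoothness).** $\|\nabla^2F(x)\|_{\mathcal C}\le L$ for all $x$.

**Assumption 2 (Second-order smoothness).** $\|\nabla^2F(x)-\nabla^2F(y)\|_{\mathcal C}\le\rho\|x-y\|_{\mathcal C}$ for all $x,y$.

Both constants are invariant under linear changes of variables. Euclidean constants $L_2,\rho_2$, as used by Jang and Lee, give $L\le L_2R^2$ and $\rho\le\rho_2R^3$, where $R$ is the diameter of $\mathcal C$. We use the matched constants because they reflect the benefit of choosing $\mathcal C$ well. Quadratics satisfy Assumption 2 with $\rho=0$.

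Related work is discussed in Appendix A.

### 2.1 First-Order Methods

A method knows $\mathcal C$ and the problem constants, and has unlimited computation. It queries $T$ points of $\mathbb R^d$ adaptively, receives $F$ and $\nabla F$ at each, and outputs a point $\hat w$. A randomized method chooses its points as measurable functions of earlier answers and an independent seed.

For convex problems constrained to $\mathcal C$, the error is $F(\hat w)-\min_{\mathcal C}F$. For unconstrained problems with $F(0)-\inf F\le\Delta$, the error is
$$\Psi(\hat w):=\max_{v\in\mathcal C}\langle-\nabla F(\hat w),v\rangle .$$
This is the regularized support function of Jang and Lee at zero weight decay. For symmetric $\mathcal C$, it is the dual norm of the gradient.

### 2.2 LMO-Based Updates

The plain update starts at $w_0=0$ and sets
$$w_{t+1}=(1-\lambda\eta_t)w_t+\eta_tv_t,\qquad v_t\in\arg\min_{v\in\mathcal C}\langle\nabla F(w_t),v\rangle .$$
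With $\lambda=1$ and $\eta_t=2/(t+2)$, this is the Frank–Wolfe method. For convex $F$ under Assumption 1, it satisfies (Jaggi, 2013)
$$F(w_T)-\min_{\mathcal C}F\le\frac{8L}{T+2}.\tag{1}$$

With $\lambda=0$, Assumption 1 gives $F(w_{t+1})\le F(w_t)-\eta_t\Psi(w_t)+L\eta_t^2/2$. Choosing $\eta_t=\Psi(w_t)/L$ and summing gives, without convexity,
$$\min_{t<T}\Psi(w_t)^2\le\frac{2L\Delta}{T}.\tag{2}$$

## 3 Main Results

We first state the lower bounds, then present the accelerated method, and finally combine the two. Throughout, $c_0$ and $C_0$ are positive universal constants.

### 3.1 LMO Sets That Admit No Acceleration

**Definition 3.1.** An LMO set $\mathcal C$ is *$(T,\kappa)$-hard* for a class of methods if the following hold for all $L,\Delta>0$ and every $T$-query method in the class.

1. Some convex quadratic satisfying Assumption 1, with a global minimizer in $\mathcal C$, has $F(\hat w)-\min F\ge\kappa L$.
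2. Some convex quadratic satisfying Assumption 1 and $F(0)-\min F\le\Delta$ has $\Psi(\hat w)^2\ge\kappa L\Delta$.

For randomized methods, each inequality must hold with probability at least $3/4$.

The set is fixed before the method, so the method may be designed for it.

**Theorem 3.2 (Deterministic methods).** For all $T\ge1$ and $d\ge2T+2$, some symmetric LMO set in $\mathbb R^d$ is $(T,\kappa)$-hard for deterministic methods, with
$$\kappa=c_0\min\Big\{\frac1T,\ \frac{d}{T^3\log d}\Big\}.$$

**Theorem 3.3 (An explicit set).** For every $T\ge1$, there is an explicit symmetric LMO set of dimension $\mathcal O(T^{15})$ that is $(T,c_0/T)$-hard for deterministic methods. Its LMO can be evaluated exactly with $\operatorname{poly}(T)$ arithmetic operations, comparisons and square roots.

**Theorem 3.4 (Randomized methods).** For all $T\ge1$ and $d\ge C_0T^8$, some symmetric LMO set in $\mathbb R^d$ is $(T,c_0/T)$-hard for randomized methods.

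The idea is as follows. The classical hard quadratic is a chain $\sum_j(y_j-y_{j-1})^2$ in $n\approx T$ hidden coordinates, and a method that has not reached its end has error of order $1/n$. A Euclidean ball containing the solution $(1,\dots,1)$ also contains $(1,-1,1,\dots)$. Its smoothness constant is therefore of order $n$, which leads to the bound $L/n^2$.

To obtain $L/n$, we want a set generated by vectors that look like steps $(1,\dots,1,0,\dots,0)$. The method knows the set, so this must hold for many hidden chains at once. We arrange the chains as the branches of a tree. Two branches share an initial segment and are nearly orthogonal afterwards, so each looks like a step in the coordinates of the other. Accidental correlations add $\mathcal O(n^2\log d/d)$ to the smoothness constant.

Theorems 3.2 and 3.3 are proved in Appendix C, and Theorem 3.4 in Appendix D.

### 3.2 Acceleration on Every LMO Set

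By Lemma B.1, there are coordinates in which $\mathcal C\subseteq\sqrt d\,\mathbb B$ and every Hessian has trace at most $L$. A convex objective then has few orthogonal directions of high curvature. Algorithm 1 learns these directions when they obstruct a step, and applies momentum to the rest.

For $A\succeq0$ and a subspace $E$ with basis matrix $W$, let
$$A_E:=AW(W^\top AW)^+W^\top A$$
be the Nyström approximation, with $A_{\{0\}}=0$. It can be computed from the products of $A$ with a basis of $E$. Lemma B.2 supplies such products, at one gradient query each, for a matrix $A$ satisfying $\nabla^2F(w)\preceq A\preceq\nabla^2F(w)+\tau I$.

**Algorithm 1 (Acceleration with learned curvature).** Take integers $1\le m\le K$ and use the coordinates of Lemma B.1. Set $\theta=2L/m$, $\tau=\min\{L/d,\theta/K\}$ and $w_0=z_0=0$. For $k=0,\dots,K-1$:

1. If $m$ divides $k$, start an epoch. Set $E=\{0\}$ and let $A$ be the matrix of Lemma B.2 at $w_k$.
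2. Set $\gamma_k=3/(k+3)$, $x_k=(1-\gamma_k)w_k+\gamma_kz_k$ and $g_k=\nabla F(x_k)$.
3. Compute
$$z=\arg\min_{v\in\mathcal C}\Big\{\langle g_k,v\rangle+\frac{\gamma_k}2\langle v-z_k,(A_E+\theta I)(v-z_k)\rangle\Big\}.$$
4. If $z-z_k\notin E$, let $q$ be the unit vector along $P_{E^\perp}(z-z_k)$, obtain $Aq$, and add $q$ to $E$. If this $q$ satisfies $\langle q,Aq\rangle>\theta$, reject $z$ and return to step 3.
5. Set $z_{k+1}=z$ and $w_{k+1}=(1-\gamma_k)w_k+\gamma_kz_{k+1}$.

**Theorem 3.5.** Let $\mathcal C$ be any LMO set, and let $F$ be convex and satisfy Assumptions 1 and 2. Algorithm 1 makes at most $4K$ gradient queries and returns $w_K\in\mathcal C$ with
$$F(w_K)-\min_{\mathcal C}F\le\frac{72Ld}{mK^2}+\frac{216\rho m}{K^2}.$$
In particular, for $T\ge4$, choose $K=\lfloor T/4\rfloor$ and $m=\min\{K,\lceil\sqrt{Ld/\rho}\rceil\}$, with $m=K$ if $\rho=0$. The error is then
$$\mathcal O\Big(\frac{Ld}{T^3}+\frac{\sqrt{L\rho d}+\rho}{T^2}\Big).$$

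**Theorem 3.6.** For every LMO set and every $k\ge1$, there is a deterministic method with $2k$ queries that has the following guarantee. On every convex quadratic satisfying Assumption 1 and $F(0)-\inf F\le\Delta$,
$$\Psi(\hat w)^2\le\frac{L\Delta d}{2k^3}.$$

Both theorems are proved in Appendix E.

### 3.3 Minimax Rates

Combining (1), (2) and Theorems 3.2, 3.5 and 3.6 gives the rate for quadratics.

**Corollary 3.7 (Convex quadratics).** Let $d\ge2T+2$. Let $\mathcal R(d,T)$ be the supremum, over LMO sets in $\mathbb R^d$, of the deterministic minimax error on convex quadratics. The error may be normalized either as $(F(\hat w)-\min_{\mathcal C}F)/L$, with $\hat w\in\mathcal C$, or as $\Psi(\hat w)^2/(L\Delta)$. In both cases,
$$c_0\min\Big\{\frac1T,\frac d{T^3\log d}\Big\}\le\mathcal R(d,T)\le C_0\min\Big\{\frac1T,\frac d{T^3}\Big\}.$$

The same threshold governs convex objectives with $\rho=\mathcal O(L)$. For $T\le\sqrt{d/\log d}$, Frank–Wolfe is optimal among deterministic methods on some set. For $T\ge\sqrt d$, Algorithm 1 has error $\mathcal O(L\sqrt d/T^2)$ on every set.

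Quadratics belong to every higher-order smoothness class. Hence (2) and Theorem 3.4 also settle the nonconvex question.

**Corollary 3.8 (Nonconvex objectives).** Let $\rho\ge0$, and let $\varepsilon^2/(L\Delta)$ be sufficiently small. In the worst case over LMO sets, the number of queries needed to reach $\Psi(\hat w)\le\varepsilon$ with probability $1/2$ under Assumptions 1 and 2 is
$$\Theta(L\Delta/\varepsilon^2).$$
The lower bound holds in dimension polynomial in $L\Delta/\varepsilon^2$, even if all derivatives of order three and higher vanish.

Thus, for any $\delta>0$, no complexity of the form $\operatorname{polylog}(d)\,\varepsilon^{-2+\delta}$ holds for all LMO sets. Exact gradients are stochastic gradients with zero variance, so the same lower bound applies to stochastic methods.

## 4 Conclusion

Second-order smoothness helps with gradient noise on every LMO set, but it does not give dimension-free acceleration of the noiseless rate. On some sets of polynomial dimension, the plain LMO update is optimal even for quadratics. For deterministic methods on convex problems, acceleration becomes possible on all sets after about $\sqrt d$ queries, and the rate for quadratics is then $d/T^3$ up to a logarithm. Any better guarantee must use properties of the particular set. Appendix F lists what remains open.

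## References

- O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II. *Math. Program.*, 2021.
- X. Chen et al. Symbolic discovery of optimization algorithms. *NeurIPS*, 2023.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- A. d'Aspremont, C. Guzmán, and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
- L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
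- N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.
- N. Doikov and Y. Nesterov. Affine-invariant contracting-point methods for convex optimization. *Math. Program.*, 2023.
- B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
- V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- R. C. James. A separable somewhat reflexive Banach space with nonseparable dual. *Bull. AMS*, 1974.
- W.-J. Jang and S.-H. Lee. Accelerating LMO-based optimization via implicit gradient transport. arXiv:2605.05577, 2026.
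- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.
- G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv preprint, 2013.
- Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.
- T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
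- A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- L. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- S. Xie, T. Wang, B. Wu, and Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

## Appendix A: Related Works

**Lower bounds for Frank–Wolfe.** Jaggi (2013) and Lan (2013) prove $1/T$ lower bounds with quadratic objectives, and Grimmer and Liu (2026) treat strongly convex sets. These results restrict access to the set and count LMO calls. Guzmán and Nemirovski (2015) count gradient queries, but their bound on the cube uses a smoothed maximum of linear functions. For quadratics with unrestricted access to the set, the best earlier lower bound known to us is $L/T^2$ (Nemirovski, 1992).

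**Acceleration in a given geometry.** The affine-invariant method of d'Aspremont et al. (2018) has rate $L/T^2$ times a regularity constant of the set, which can be of order $d$. Xie et al. (2025) and Kovalev (2026) accelerate in sign and spectral geometries when one structured matrix dominates all Hessians. Martínez-Rubio et al. (2026) and Loginov et al. (2026) study smoothness measured in a norm different from that of the domain. Zhou (2026) proves that the Euclidean nonconvex exponent $7/4$ is optimal for deterministic methods.

**Learning curvature.** Removing large eigenvalues is classical for conjugate gradients (Axelsson and Lindskog, 1986), and Liu et al. (2023) obtain faster Euclidean rates from trace bounds. Theorem 3.6 applies this classical argument in the coordinates of Kiefer and Wolfowitz (1960). Algorithm 1 draws on the contracted models of Doikov and Nesterov (2023) and the lazy Hessians of Doikov et al. (2023). Its rule of learning from a rejected step resembles that of Karmarkar et al. (2025).

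**Positioning of this work.** The main new ingredient is the tree-shaped LMO set. It is inspired by the tree space of James (1974) and the tree codes of Schulman (1996). The chain with a weak first link comes from Carmon et al. (2021). The randomized proof combines a subspace argument in the spirit of Chewi et al. (2023) with a uniform form of Wyner's (1975) soft covering.

## Appendix B: Useful Lemmas

**Lemma B.1 (Kiefer–Wolfowitz coordinates).** After a linear change of variables depending only on $\mathcal C$, the following hold for all $v\in\mathcal C$, $x\in\mathbb R^d$ and symmetric $H$:
$$\|v\|^2\le d,\qquad \operatorname{tr}H\le\|H\|_{\mathcal C},\qquad\|x\|_{\mathcal C}\le\|x\|.$$

*Proof.* Maximize $\det\Sigma$ over $\operatorname{conv}\{vv^\top:v\in\mathcal C\}$, and change variables so that the maximizer is $I$. Differentiating $\log\det$ in the direction $vv^\top-I$ gives $\|v\|^2\le d$.

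Write $I=\mathbb E[vv^\top]$ for a random $v\in\mathcal C$. Then $\operatorname{tr}H=\mathbb E\langle v,Hv\rangle\le\|H\|_{\mathcal C}$. Also $x=\mathbb E[\langle x,v\rangle v]$, so $\|x\|_{\mathcal C}\le\mathbb E|\langle x,v\rangle|\le\|x\|$. ∎

**Lemma B.2 (Products from gradients).** Use the coordinates of Lemma B.1 and suppose Assumption 2 holds. Let $H=\nabla^2F(w)$ and $\tau>0$. After querying $\nabla F(w)$, one can answer adaptively chosen orthonormal vectors $q_1,q_2,\dots$ with vectors $b_1,b_2,\dots$, using one gradient query each. The answers satisfy $b_i=Aq_i$ for a single symmetric matrix $A$ with $H\preceq A\preceq H+\tau I$.

*Proof.* By the last inequality of Lemma B.1, the Hessian is $\rho$-Lipschitz in the Euclidean norm. Hence, for a small enough known $h>0$, the vector $\tilde b_i=(\nabla F(w+hq_i)-\nabla F(w))/h$ satisfies
$$\|\tilde b_i-Hq_i\|\le\tau/\sqrt{8d}.$$
With $E_i=\operatorname{span}(q_1,\dots,q_{i-1})$, answer
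$$b_i=\sum_{j<i}\langle b_j,q_i\rangle q_j+P_{E_i^\perp}\tilde b_i+\frac\tau2q_i.$$

After the last request, complete the $q_i$ to an orthonormal basis. Define a symmetric matrix $Z$ by $\langle q_j,Zq_i\rangle=\langle q_j,\tilde b_i-Hq_i\rangle$ whenever $q_i$ was requested and $j\ge i$. Set the entries with neither index requested to zero. Then $\|Z\|_{\mathrm F}\le\tau/2$, so $A=H+\frac\tau2I+Z$ satisfies the stated bounds. Finally, $\langle q_j,Aq_i\rangle=\langle q_j,b_i\rangle$ holds by construction for $j\ge i$ and by symmetry for $j<i$. ∎

All three lower bounds use the following chain. Let $n\ge2$ and $\ell\ge1$, and let $e$ be the first basis vector of $\mathbb R^\ell$. For a linear map $Y:\mathbb R^d\to(\mathbb R^\ell)^n$, write $Yx=(y_1,\dots,y_n)$ and define
$$F_Y(x)=\frac1{2n}\|y_1-e\|^2+\frac12\sum_{j=2}^n\|y_j-y_{j-1}\|^2 .$$
For $0\le k\le n$, let $s_k=(e,\dots,e,0,\dots,0)$, with $k$ copies of $e$. For a finite set $\mathcal X\subset\mathbb R^d$ and $r>0$, put
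$$\mathcal C(\mathcal X,r)=\operatorname{conv}(\mathcal X\cup-\mathcal X)+2r\mathbb B .$$
Call $Y$ *$r$-admissible* for $\mathcal X$ if:

- $Y$ is onto, and its $n\ell$ singular values lie in $[1/2,2]$;
- every point of $Y\mathcal X$ is within distance $r$ of some $s_k$;
- every $s_k$ with $k\ge1$ is within distance $r$ of $Y\mathcal X$.

Call a point $x$ *unfinished* if $|\langle e,y_n\rangle|\le\|y_n\|/(5\sqrt n)$. For $\ell=1$, this means $y_n=0$.

**Lemma B.3 (Chain lemma).** Let $Y$ be $r$-admissible, let $\mathcal C=\mathcal C(\mathcal X,r)$, and suppose $\ell=1$ or $r\ge1/2$. Then:

1. $F_Y$ satisfies Assumption 1 with $L_0=(\sqrt2+10r)^2$.
2. $F_Y(0)=1/(2n)$, and $F_Y$ vanishes at a point of $\mathcal C$.
3. Every unfinished $x$ has $F_Y(x)\ge1/(5n)$ and $\Psi(x)\ge1/(6n)$.

*Proof.* We have $\langle x,\nabla^2F_Y\,x\rangle=N(Yx)^2$, where
$$N(y)^2=\frac1n\|y_1\|^2+\sum_{j\ge2}\|y_j-y_{j-1}\|^2.$$
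The norm $N$ satisfies $N(y)\le2\|y\|$ and $N(s_k)\le\sqrt2$. Thus $N\circ Y$ is at most $\sqrt2+2r$ on $\mathcal X$ and at most $8r$ on $2r\mathbb B$. This proves part 1.

Since $Y$ has a right inverse of norm at most $2$, each $s_k$ with $k\ge1$ equals $Yh_k$ for some $h_k\in\mathcal C$. Part 2 follows from $F_Y(h_n)=0$.

For part 3, Cauchy–Schwarz gives $\|y_n-e\|^2\le4nF_Y(x)$. An unfinished point has $\|y_n-e\|^2\ge1-1/(25n)\ge4/5$, so $F_Y(x)\ge1/(5n)$.

Now suppose $\Psi(x)<1/(6n)$. If $Yh=(0,\dots,0,v,\dots,v)$ with the first $v$ in position $k$, then
$$\langle\nabla F_Y(x),h\rangle=\begin{cases}\langle y_1-e,v\rangle/n,&k=1,\\ \langle y_k-y_{k-1},v\rangle,&k\ge2.\end{cases}\tag{A1}$$
For $v=e$, we may take $h=h_n\in\mathcal C$ when $k=1$, and $h=h_n-h_{k-1}\in2\mathcal C$ otherwise. Telescoping gives $|1-\langle e,y_n\rangle|\le3n\Psi(x)$, so $\langle e,y_n\rangle>1/2$. If $\ell=1$, this contradicts $y_n=0$.

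If $r\ge1/2$, then $\mathbb B\subseteq\mathcal C$ and hence $\|\nabla F_Y(x)\|\le\Psi(x)$. For any unit vector $v$, we can choose $h$ in (A1) with $\|h\|\le2\sqrt n$. Telescoping gives $\|y_n-e\|\le4n^{3/2}\Psi(x)$, so $\|y_n\|\le2\sqrt n$. Since $x$ is unfinished, $|\langle e,y_n\rangle|\le2/5$, which is again a contradiction. ∎

**Rescaling.** For part 1 of Definition 3.1, use $F=(L/L_0)F_Y$. For part 2, use $F(x)=aF_Y(x/b)$ with $a=2n\Delta$ and $b^2=aL_0/L$. These factors do not depend on $Y$, so a method for $F$ yields a method for $F_Y$. If its output is unfinished, the two errors are at least
$$\frac{L}{5nL_0}\qquad\text{and}\qquad\frac{a^2}{36n^2b^2}=\frac{L\Delta}{18nL_0}.$$
To prove $(T,1/(18nL_0))$-hardness, it therefore suffices to find, for each method, an admissible $Y$ for which the output is unfinished.

**Trees.** The trees below are rooted and have depth $n$. Every node other than the root carries a vector label. We write $x_\nu$ for the sum of the labels on the path to $\nu$, and $\mathcal X$ for the set of all $x_\nu$.

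## Appendix C: Theoretical Analysis of Deterministic Methods

Let $n=T+1$ and $\ell=1$. Denote the queries by $x^{(1)},\dots,x^{(n-1)}$ and the output by $x^{(n)}$. We construct $Yx=(\langle u_j,x\rangle)_{j\le n}$ by choosing, after seeing $x^{(t)}$, a vector
$$u_t\perp x^{(1)},\dots,x^{(t)}.\tag{A2}$$
At $x^{(t)}$ we then have $y_j=0$ for every $j\ge t$. The value and gradient there depend only on $u_1,\dots,u_t$, so each answer is consistent with all later choices. The output has $y_n=0$ and is unfinished. It remains to make $Y$ admissible for a set fixed in advance.

### C.1 Proof of Theorem 3.2

Suppose first that $d<72n\log d$. Since $d\ge2n$, we can choose orthonormal vectors $u_t$ satisfying (A2). Then $Y$ is $\sqrt n$-admissible for $\mathcal X=\{0\}$, and $L_0=\mathcal O(n)=\mathcal O(n^2\log d/d)$. This proves the theorem in that case. From now on, assume $d\ge72n\log d$.

**The tree.** Give each node at depth $j<n$ exactly $d-j$ children. Label them with a uniformly random orthonormal basis of the orthogonal complement of the labels on the path to that node. Labels along any path are orthonormal, so $\|x_\nu\|^2\le n$.

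Consider a root-to-leaf path with labels $c_1,\dots,c_n$ and a node $\nu$. Let $k$ be the depth of the last node common to this path and the path to $\nu$. Then $\langle c_j,x_\nu\rangle=1$ for $j\le k$. We claim that some realization of the tree satisfies, for all such pairs,
$$\sum_{j>k}\langle c_j,x_\nu\rangle^2\le\frac{24n^2\log d}{d}.\tag{A3}$$

The sum is zero if $\nu$ lies on the path. Otherwise, condition on the labels leading to $\nu$ and reveal $c_{k+1},\dots,c_n$ in order. Each is conditionally uniform on the unit sphere of a subspace of dimension at least $d-n\ge d/2$. The conditional even moments of $\langle c_j,x_\nu\rangle$ are therefore at most those of $\mathcal N(0,2n/d)$. Hence
$$\mathbb E\Big[\exp\Big(\frac d{8n}\langle c_j,x_\nu\rangle^2\Big)\,\Big|\,\text{revealed labels}\Big]\le\sqrt2 .$$
By Markov's inequality, (A3) fails for a given pair with probability at most $2^{n/2}d^{-3n}$. There are at most $2d^{2n}$ pairs, so a union bound proves the claim. Fix such a tree.

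**The path.** The adversary descends one level per query. Let $P_t$ project onto $\operatorname{span}(x^{(1)},\dots,x^{(t)})$. After choosing a child with label $c_t$, it sets
$$p_t=P_tc_t,\qquad u_t=c_t-p_t,\qquad S_t=\frac d{6n}\sum_{i\le t}p_ip_i^\top .$$
This ensures (A2).

A uniformly chosen child label $c$ satisfies $\mathbb E[cc^\top]\preceq(2/d)I$. Two applications of Markov's inequality show that some child satisfies both
$$\|p_t\|^2\le\frac{6n}d,\qquad\langle p_t,\exp(S_{t-1})p_t\rangle\le\frac6d\operatorname{tr}\exp(S_{t-1}).$$
The adversary chooses such a child.

The first bound gives $\exp(S_t-S_{t-1})\preceq I+2(S_t-S_{t-1})$. The second bound and the Golden–Thompson inequality, $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp A\exp B)$, then give
$$\operatorname{tr}\exp(S_t)\le(1+2/n)\operatorname{tr}\exp(S_{t-1}).$$
Consequently $\lambda_{\max}(S_n)\le\log d+2\le3\log d$, and
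$$\|[p_1,\dots,p_n]\|_{\mathrm{op}}^2\le\frac{18n\log d}d\le\frac14.\tag{A4}$$

Since the $c_t$ are orthonormal, the singular values of $Y$ lie in $[1/2,3/2]$. By (A3) and (A4), every node satisfies
$$\|Yx_\nu-s_k\|\le(\sqrt{24}+\sqrt{18})\,n\sqrt{\log d/d}\le r:=10n\sqrt{\log d/d}.$$
The nodes on the chosen path give every value $k=1,\dots,n$. Thus $Y$ is $r$-admissible, with $L_0=\mathcal O(1+n^2\log d/d)$. Lemma B.3 and rescaling complete the proof. ∎

### C.2 Proof of Theorem 3.3

**The set.** Take a prime $q$ with $2^{12}n^7<q\le2^{13}n^7$. Let $\mathbb R^d$ consist of $n$ blocks, each indexed by $\mathbb F_q^2$, so that $d=nq^2$.

The nodes at depth $j$ are the strings $\nu=(a_1,\dots,a_j)\in\mathbb F_q^j$. Associate with $\nu$ the polynomial $f_\nu(\xi)=\sum_{i\le j}a_i\xi^{j-i}$. Its label $c_\nu$ is $q^{-1/2}$ times the indicator of the graph of $f_\nu$, placed in block $j$. With $\omega_j=4-2j/n$, define
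$$\mathcal C=\operatorname{conv}\big(\{\pm\omega_{\operatorname{depth}(\nu)}x_\nu\}_\nu\cup4\mathbb B\big).$$

**Hardness.** Labels along a path are orthonormal, as are the labels of the $q$ children of a node. Distinct labels at the same depth have inner product between $0$ and $n/q$.

The adversary again sets $p_t=P_tc_t$ and $u_t=c_t-p_t$. By Bessel's inequality, it can choose a child with $\|p_t\|^2\le n/q$. Then $\|[p_1,\dots,p_n]\|_{\mathrm{op}}\le n/\sqrt q\le1/2$, and
$$\|Yx_\nu-s_k\|\le n^{3/2}/q+n^{3/2}/\sqrt q\le1 .$$
So $Y$ is $1$-admissible. Since $\mathcal C(\mathcal X,1)\subseteq\mathcal C\subseteq4\,\mathcal C(\mathcal X,1)$, Lemma B.3 holds for $\mathcal C$ with $L_0$ multiplied by $16$.

**The LMO.** By symmetry and scaling, it suffices to maximize $\langle g,\cdot\rangle$ over $\mathcal C$ for a unit vector $g$. The ball $4\mathbb B$ gives the value $4$. Suppose the maximum is larger. After changing the sign of $g$ if necessary, it is attained at $\omega_jx_\nu$ for some node of depth $j$, and $\langle g,x_\nu\rangle>1$. Comparing with the parent of $\nu$ gives
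$$\langle g,c_\nu\rangle\ge\frac{\omega_{j-1}-\omega_j}{\omega_{j-1}}\langle g,x_\nu\rangle\ge\frac1{2n}.$$

Let $S\subseteq\mathbb F_q^2$ be the set of positions in block $j$ where $g$ is at least $1/(4n\sqrt q)$. Then $|S|\le16n^2q$. If the graph of $f_\nu$ contains $b$ points of $S$, Cauchy–Schwarz gives
$$\langle g,c_\nu\rangle\le\frac1{4n}+\sqrt{b/q}.$$
Hence $b\ge q/(16n^2)>\sqrt{n|S|}$.

Given any $S\subseteq\mathbb F_q^2$, the algorithm of Guruswami and Sudan (1999) lists all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{n|S|}$ points of $S$. Its running time is polynomial in $q$ and $|S|$. Run it for every block and both signs of $g$. Comparing the resulting vertices with $4g$ gives an exact maximizer. ∎

## Appendix D: Theoretical Analysis of Randomized Methods

A random query can expose a chain of low rank. We therefore hide the chain among $\ell-1$ parallel chains, and enlarge the tree so that the remaining leakage does not identify the path.

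Let $n=\max\{T+1,n_0\}$ for a sufficiently large universal constant $n_0$, and set
$$\ell=n^6,\qquad D=n^7,\qquad M=\lfloor\exp(\ell)\rfloor,\qquad\beta=1-\frac1n,\qquad\delta=\frac1{30n}.$$
We work in $(\mathbb R^D)^n$, which has dimension $n^8$. If $d$ is larger, $Y$ ignores the extra coordinates.

Call a $D\times\ell$ matrix *standard* if its entries are independent $\mathcal N(0,1/D)$ variables. With probability at least $1-2\exp(-\ell/2)$, its singular values lie within $2\sqrt{\ell/D}=2/\sqrt n$ of $1$ (Davidson and Szarek, 2001, Theorem II.13).

For $c\in\mathbb R^D$, let $\mathcal V(c)$ be the law of a standard matrix whose first column has been replaced by an independent $\mathcal N(c,I/(nD))$ vector. Put $\mu=\mathcal N(0,\beta I/D)$. If $c\sim\mu$ and $V\sim\mathcal V(c)$, then $V$ is standard.

We use an $M$-ary tree whose labels at depth $j$ are vectors of $\mathbb R^D$ placed in block $j$. For matrices $V_1,\dots,V_n$, define $Y$ by $y_j=V_j^\top x_j$.

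For a fixed tree and $0\le t\le n$, let $\mathbb P_t$ be the following distribution. Choose a uniform node at depth $t$, with path labels $c_1,\dots,c_t$. Given this node, draw the matrices independently, with $V_j\sim\mathcal V(c_j)$ for $j\le t$ and $V_j$ standard for $j>t$. The hard distribution is $\mathbb P_n$.

**Lemma D.1.** There is a tree with the following two properties.

1. Under $\mathbb P_n$, the map $Y$ is $11$-admissible with probability at least $0.9$.
2. Let $c^{(1)},\dots,c^{(M)}$ be the labels of the children of any internal node. Every nondegenerate Gaussian measure $\gamma$ on $\mathbb R^D$ with $\mathrm{KL}(\gamma\|\mu)\le n^{9/2}$ satisfies
$$\frac1M\sum_{i=1}^M\frac{d\gamma}{d\mu}(c^{(i)})\ge1-\delta .$$

*Proof.* Draw all labels independently from $\mu$. We show that each property holds with probability tending to one as $n\to\infty$.

*Property 1.* In the joint law of the tree and the matrices, the $V_j$ are standard. The labels off the chosen path are independent of them. With probability tending to one, every $j$ satisfies
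$$\|V_j^\top V_j-I\|_{\mathrm{op}}\le5/\sqrt n,\qquad\|V_je-c_j\|\le2/\sqrt n .$$
On this event, the singular values of $Y$ lie in $[1/2,2]$ and $\|V_j^\top c_j-e\|\le9/\sqrt n$.

Condition on such a path and such matrices. For a node $\nu$, let $k$ be the depth at which its path last agrees with the chosen one. The first $k$ blocks contribute at most $81$ to $\|Yx_\nu-s_k\|^2$. The contribution of the other blocks is stochastically dominated by $(4/D)\chi^2_{n\ell}=(4/D)\chi^2_D$. It exceeds $36$ with probability at most $2^{D/2}\exp(-9D/4)$.

There are at most $2M^n\le2\exp(D)$ nodes, and $81+36\le11^2$. So $Y$ is $11$-admissible with joint probability tending to one. Markov's inequality gives property 1 for all but a vanishing fraction of trees.

*Property 2.* Put $\Lambda=\exp(\ell/4)$ and $\zeta=\delta/(2\Lambda)$. The sets $\{p>0\}$, where $p$ is a polynomial of degree at most two on $\mathbb R^D$, have VC dimension at most $(D+1)^2$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), the empirical measure of $M$ samples is within $\zeta$ of $\mu$ on all these sets, except with probability
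$$8(M+1)^{(D+1)^2}\exp(-M\zeta^2/32).$$
Here $M\zeta^2\ge\exp(\ell/2)/\operatorname{poly}(n)$. A union bound therefore gives this approximation at every internal node simultaneously.

Let $\varphi=d\gamma/d\mu$. Each set $\{\varphi>s\}$ with $s>0$ belongs to the class above. Integrating over $0<s<\Lambda$ gives
$$\frac1M\sum_i\varphi(c^{(i)})\ge\int\min\{\varphi,\Lambda\}\,d\mu-\frac\delta2\ge\gamma(\varphi\le\Lambda)-\frac\delta2 .$$
Since $s\log s\ge-1$, we have $\mathbb E_\gamma(\log\varphi)_+\le\mathrm{KL}(\gamma\|\mu)+1$. Markov's inequality gives $\gamma(\varphi>\Lambda)\le4(n^{9/2}+1)/n^6\le\delta/2$. ∎

### D.1 Proof of Theorem 3.4

Fix the tree of Lemma D.1 and let $\mathcal C=\mathcal C(\mathcal X,11)$. Fix the method's seed. Add dummy queries if necessary, so that the output is $x^{(n)}$. Write $y_j^{(s)}=V_j^\top x_j^{(s)}$, and define
$$Q_t=\operatorname{span}\{y_j^{(s)}:1\le s\le t,\ s\le j\le n\},\qquad a_t=\|P_{Q_t}e\|^2 .$$
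Let $\alpha=60n^{-4}$ and $G_t=\{a_t\le t\alpha\}$. Since $y_n^{(n)}\in Q_n$, the output is unfinished on $G_n$. We will show that $\mathbb P_n(G_n)\ge0.9$.

For $j>s$, block $j$ of the gradient at $x^{(s)}$ is $V_j$ applied to a vector in $Q_s$. Thus the first $s$ answers depend on $V_j$ only through
$$V_j^\top\text{ on }X_{j,s}:=\operatorname{span}(x_j^{(1)},\dots,x_j^{(s)}),\qquad V_j\text{ on }Q_s.\tag{A5}$$
Moreover, $V_j^\top X_{j,s}\subseteq Q_s$ whenever $j\ge s$.

In each round, we reveal the left products in (A5) first and the right products second. Each observation is then a linear measurement chosen from earlier observations. By induction on the measurements, conditioning independent standard matrices in this way leaves their unobserved parts $P_{X_{j,s}^\perp}V_jP_{Q_s^\perp}$ independent. Each is distributed as the same projection of a fresh standard matrix.

**Step 1: one more query.** Work under $\mathbb P_{t-1}$. Condition on $V_1,\dots,V_{t-1}$ and on the observations (A5) with $s=t-1$ for all $j\ge t$. This determines $x^{(t)}$.

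The vectors $P_{Q_{t-1}^\perp}y_j^{(t)}$, for $j\ge t$, are now independent centered isotropic Gaussians in $Q_{t-1}^\perp$, possibly equal to zero. Add them to $Q_{t-1}$ one at a time. Each new direction is uniform in the current orthogonal complement, whose dimension is at least $\ell-n^2\ge\ell/2$. Hence $\mathbb E[a_t-a_{t-1}]\le2n/\ell=\alpha\delta$, and Markov's inequality gives
$$\mathbb P_{t-1}(G_t)\ge\mathbb P_{t-1}(G_{t-1})-\delta.\tag{A6}$$

**Step 2: one more level of the tree.** Fix the node at depth $t-1$ and all matrices except $V_t$. These have the same law under $\mathbb P_{t-1}$ and $\mathbb P_t$. Under $\mathbb P_{t-1}$, generate $V_t$ by drawing $c\sim\mu$ and then $V_t\sim\mathcal V(c)$.

The observations (A5) with $j=s=t$ determine $G_t$. Put $X=X_{t,t}$ and $b=V_tP_{Q_t}e$. Because $V_t^\top X\subseteq Q_t$, the conditional law of $V_te$ given these observations is
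$$\mathcal N\big(b,\ (1-a_t)P_{X^\perp}/D\big).$$
Given $V_t$, the vector $c$ has law $\mathcal N(\beta V_te,\ \beta I/(nD))$. Therefore its law given the observations is
$$\gamma=\mathcal N\Big(\beta b,\ \frac\beta D\Gamma\Big),\qquad\Gamma=\beta(1-a_t)P_{X^\perp}+\frac1nI .$$

The eigenvalues of $\Gamma$ are $1/n$ on $X$ and $1-\beta a_t$ on $X^\perp$. Let $G_t'=G_t\cap\{\|b\|^2\le4a_t\}$. On this event,
$$\mathrm{KL}(\gamma\|\mu)\le\tfrac12\big(D\|b\|^2+n\log n+2Da_t\big)\le180n^4+\tfrac12n\log n\le n^{9/2}.$$
The event $G_t\setminus G_t'$ requires $\|V_t\|_{\mathrm{op}}>2$, so its probability is at most $\delta$.

Let $\pi(c)$ be the probability of $G_t$ when $V_t\sim\mathcal V(c)$. By Bayes' rule, for almost every $c$,
$$\pi(c)=\mathbb E\Big[\mathbf 1_{G_t}\frac{d\gamma}{d\mu}(c)\Big],$$
where the expectation is over standard $V_t$. The law $\mathcal V(c)$ is continuous in total variation, so $\pi$ is continuous. By Fatou's lemma, the identity holds with "$\ge$" at every $c$.

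Average this inequality over the $M$ children, and apply property 2 of Lemma D.1 on $G_t'$. Averaging over the fixed node and matrices then gives
$$\mathbb P_t(G_t)\ge(1-\delta)\,\mathbb P_{t-1}(G_t')\ge\mathbb P_{t-1}(G_t)-2\delta.\tag{A7}$$

**Conclusion.** The event $G_0$ is certain, so (A6) and (A7) give $\mathbb P_n(G_n)\ge1-3n\delta=0.9$. With probability at least $0.8$, the map $Y$ is admissible and the output is unfinished. Averaging over the seed shows that, for some fixed admissible $Y$, the output is unfinished with probability at least $3/4$. Lemma B.3 with $r=11$ and rescaling complete the proof. ∎

## Appendix E: Theoretical Analysis of the Accelerated Methods

We use the coordinates of Lemma B.1 throughout.

### E.1 Proof of Theorem 3.5

**Query count.** In each epoch, $A\succeq0$ and $\operatorname{tr}A\le L+\tau d\le m\theta$. The rejected directions are orthonormal and satisfy $\langle q,Aq\rangle>\theta$, so there are at most $m-1$ of them.

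Each epoch also needs one gradient at its starting point. Each iteration needs $g_k$ and at most one product for its accepted trial. The total is at most $2K+m\lceil K/m\rceil\le4K$.

**Accepted steps.** We have $A_E=A^{1/2}\Pi A^{1/2}$, where $\Pi$ projects onto $A^{1/2}E$. Hence $0\preceq A_E\preceq A$, and
$$\langle h,(A-A_E)h\rangle=\min_{u\in E}\langle h-u,A(h-u)\rangle .$$
Let $E$ be the subspace used to compute the accepted point, and put $h=z_{k+1}-z_k$. Taking $u=P_Eh$ and using the acceptance rule gives
$$\langle h,Ah\rangle\le\langle h,(A_E+\theta I)h\rangle.\tag{A8}$$

**Model error.** Let the current epoch start at $k_0$, and put $H=\nabla^2F(w_{k_0})$. For $v\in\mathcal C$, the point $(1-\gamma_k)w_k+\gamma_kv$ has the form $\sigma w_{k_0}+(1-\sigma)v'$ with $v'\in\mathcal C$, where
$$\sigma=\prod_{i=k_0}^k\frac i{i+3}\ge\Big(\frac{k_0}{k+1}\Big)^3\ge1-\frac{3m}{k+1}.$$
Its $\|\cdot\|_{\mathcal C}$-distance from $w_{k_0}$ is therefore at most $6m/(k+1)$.

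Define $\phi(v)=F((1-\gamma_k)w_k+\gamma_kv)$ and, for a symmetric matrix $B$,
$$\phi_B(v)=F(x_k)+\gamma_k\langle g_k,v-z_k\rangle+\frac{\gamma_k^2}2\langle v-z_k,B(v-z_k)\rangle .$$
Taylor's formula, Assumption 2 and $\|v-z_k\|_{\mathcal C}\le2$ give
$$|\phi(v)-\phi_H(v)|\le\epsilon_k:=\frac{12\rho m\gamma_k^2}{k+1}\qquad\text{for all }v\in\mathcal C.\tag{A9}$$

**Descent.** Let $w^*$ minimize $F$ over $\mathcal C$, and put $D_k=\|w^*-z_k\|^2\le4d$. The point $z_{k+1}$ minimizes the $\gamma_k^2\theta$-strongly convex function $\phi_{A_E+\theta I}$ over $\mathcal C$. Using $H\preceq A$, (A8), (A9) and $A_E\preceq H+\tau I$, we obtain
$$\begin{aligned}F(w_{k+1})&\le\phi_{A_E+\theta I}(z_{k+1})+\epsilon_k\\&\le\phi_{A_E+\theta I}(w^*)-\frac{\gamma_k^2\theta}2D_{k+1}+\epsilon_k\\&\le\phi(w^*)+\frac{\gamma_k^2\theta}2(D_k-D_{k+1})+2\gamma_k^2\tau d+2\epsilon_k .\end{aligned}$$
By convexity, $\phi(w^*)\le(1-\gamma_k)F(w_k)+\gamma_kF(w^*)$.

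Let $S_k=(k+1)(k+2)(k+3)$, so that $(1-\gamma_k)S_k=S_{k-1}$ and $S_{-1}=0$. The weights $S_k\gamma_k^2$ are increasing and at most $9(k+1)$. Summation by parts gives
$$\sum_{k<K}S_k\gamma_k^2(D_k-D_{k+1})\le36Kd.$$
Multiplying the descent inequality by $S_k$ and summing, we find
$$S_{K-1}\big(F(w_K)-F(w^*)\big)\le18K\theta d+18K^2\tau d+216\rho mK .$$
The theorem follows from $S_{K-1}\ge K^3$, $\tau\le\theta/K$ and $\theta=2L/m$. ∎

### E.2 Proof of Theorem 3.6

Let $H$ be the Hessian, $w^*$ a minimizer and $g=\nabla F(0)=-Hw^*$. Then $\langle w^*,Hw^*\rangle\le2\Delta$ and $\operatorname{tr}H\le L$.

With $2k$ queries, compute $g,Hg,\dots,H^{2k-1}g$. Return the point of $\operatorname{span}(g,\dots,H^{2k-2}g)$ with the smallest Euclidean gradient norm. For every polynomial $p$ of degree at most $2k-1$ with $p(0)=1$,
$$\|\nabla F(\hat w)\|^2\le\|p(H)g\|^2\le2\Delta\max_i\lambda_i\,p(\lambda_i)^2,$$
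where the $\lambda_i$ are the eigenvalues of $H$.

At most $k-1$ eigenvalues exceed $\theta:=L/k$. Choose
$$p(\lambda)=\frac{\sin((2k+1)\psi)}{(2k+1)\sin\psi}\prod_{\lambda_i>\theta}\Big(1-\frac\lambda{\lambda_i}\Big),\qquad\sin^2\psi=\frac\lambda\theta .$$
The first factor is a polynomial of degree $k$ in $\lambda$, equal to $1$ at zero. Thus $p$ vanishes at every eigenvalue above $\theta$, and $\lambda p(\lambda)^2\le\theta/(2k+1)^2$ on $[0,\theta]$. Since $\mathcal C\subseteq\sqrt d\,\mathbb B$,
$$\Psi(\hat w)^2\le d\,\|\nabla F(\hat w)\|^2\le\frac{L\Delta d}{2k^3}.\qquad∎$$

## Appendix F: Limitations

Three quantitative questions remain open.

- The bounds in Corollary 3.7 differ by a factor $\log d$.
- The randomized lower bound needs $d\gtrsim T^8$, so randomization may permit acceleration before $\sqrt d$ queries.
- For $\rho>0$ and $T\gg\sqrt d$, we do not know whether the term $\sqrt{L\rho d}/T^2$ is necessary.

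The lower bounds concern specially constructed sets and smoothness measured in their own geometry. They do not rule out faster methods for a particular set, such as the cube or the spectral ball, or under Euclidean smoothness constants.

The upper bounds count exact gradient queries only. Algorithm 1 also needs the coordinates of Lemma B.1 and solves a convex quadratic problem over $\mathcal C$ at each trial. We make no claim about its running time in neural-network training.
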